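# Constant-Round Distributed PCA and the Eigengap Threshold $b/\sqrt d$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of communication rounds needed to compute the leading eigenvector of a covariance matrix. Points in $\mathbb R^d$ of squared norm at most $b$ are split arbitrarily among machines, each message holds $d$ numbers, and $\delta$ is a known lower bound on the eigengap. Using shared randomness, our algorithm reaches accuracy $\epsilon$ in $O(1+\log(1/\epsilon)/\log d)$ rounds whenever $\delta\ge bd^{-\alpha}$ for a fixed $\alpha<1/2$. Inverse-polynomial accuracy thus costs a constant number of rounds, for any number of machines and without statistical assumptions. For two machines, worst-case data and $O(\log(d/\epsilon))$ bits per number, we prove two converses that hold for all protocols. The round count is optimal up to a constant factor when $\delta\le b/2$ and $\log(1/\epsilon)\le d^{1/5}$. When $\delta\le bd^{-\alpha}$ with $\alpha>1/2$, even constant accuracy needs polynomially many rounds.

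## 1. Introduction

The first principal component of a data set is the leading eigenvector of its covariance matrix. Suppose that each of $K$ machines stores $n$ points $x_i^k\in\mathbb R^d$ with $\|x_i^k\|^2\le b$. The machines want to solve

$$\min_{\|w\|=1}F(w)=-\tfrac12w^\top Aw,\qquad A=\frac1K\sum_{k=1}^KA_k,\qquad A_k=\frac1n\sum_{i=1}^nx_i^k{x_i^k}^\top .\tag{1}$$

Let $\lambda$ be the largest eigenvalue of $A$, and let its eigengap be at least $\delta$. In each round every machine exchanges one $d$-dimensional vector with a master.

The distributed Lanczos method solves (1) in $O(\sqrt{\lambda/\delta}\log(d/\epsilon))$ rounds. Krylov methods that exploit the norm bound reach constant accuracy in $\tilde O((b/\delta)^{1/3})$ rounds (Bakshi et al., 2022). Both bounds grow polynomially as the gap shrinks.

With i.i.d. data, each $A_k$ lies within about $b/\sqrt n$ of $A$ and can serve as a surrogate for it. Garber et al. (2017) use this to obtain about $(b/(\delta\sqrt n))^{1/2}\log^2(1/\epsilon)$ rounds. Huang and Pan (2020) target high accuracy, and state the bound $O(\frac b{\delta\sqrt n}\log\frac1\epsilon)$ for their Riemannian method CEDRE. Sketching protocols (Kannan et al., 2014; Boutsidis et al., 2016) allow arbitrary partitions and use few rounds, but their messages grow polynomially in $1/\epsilon$.

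In this paper we show that high accuracy, a polynomially small gap and an arbitrary partition can all be handled in a constant number of rounds. The governing parameter is

$$\chi=\frac b{\delta\sqrt d},$$

which is the parameter of CEDRE with the dimension in place of the local sample size.

- For $\chi$ below a constant, $O(\log(d/\epsilon)/\log(1/\chi))$ rounds suffice (Theorem 1). For example, $\delta=bd^{-0.49}$ and $\epsilon=d^{-100}$ take $O(1)$ rounds, where the Krylov bound is about $d^{0.16}$.
- For every $\chi$, $O((1+\chi)^{2/5}(\log^2d+\log(1/\epsilon)))$ rounds suffice (Theorem 2).
- For two machines with worst-case data and messages of $O(d\log(d/\epsilon))$ bits, the exponent $1/2$ in the threshold $b/\sqrt d$ is sharp. Polynomially above the threshold, the optimal dependence on accuracy is $\log(1/\epsilon)/\log d$, provided that $\delta\le b/2$ and $\log(1/\epsilon)\le d^{1/5}$ (Theorem 3 and Corollary 1).

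The upper bounds assume shared randomness and known $b$ and $\delta$. They apply in particular to i.i.d. data. In the regime $\delta\asymp b/\sqrt{Kn}$ that motivates CEDRE, the two statistical bounds above scale as $K^{1/4}$ and $K^{1/2}$. Ours is polylogarithmic once $d\ge Kn$. When $n\gg d$, the statistical bounds can be smaller than ours.

The main idea is to read a message of $d$ numbers as an $m\times r$ matrix. A random projection to $m\approx\lambda b/\delta^2$ dimensions preserves the eigenvalues of $A$ to within $\delta$. Only $r\approx b/\lambda$ of them are comparable to $\lambda$. In the product $mr\approx(b/\delta)^2$ the eigenvalue $\lambda$ cancels, so the whole relevant eigenspace of the projected matrix fits in one message when $\chi$ is small.

We turn this eigenspace into a preconditioner for the original problem. As in CEDRE, the iteration uses exact global gradients, so the error of the surrogate affects only the rate.

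## 2. Preliminaries

We use only that $A_k\succeq0$ and $\operatorname{tr}A_k\le b$. Note that $\delta\le\lambda\le b$. Let $v$ be the leading unit eigenvector of $A$. A unit vector $w$ is **$\epsilon$-accurate** if $1-(w^\top v)^2\le\epsilon$. Throughout, $d\ge2$ and $\epsilon\le1/2$. The letters $c,C,c_i,C_i$ denote positive constants, absolute unless stated otherwise.

**Definition 1.** In one *round*, the master broadcasts at most $d$ numbers and each machine replies with at most $d$ numbers. The master holds no data and produces the output. All parties know $b$ and $\delta$ and share a source of randomness.

One product with $A$ costs one round. Write $\rho(w)=w^\top Aw/\|w\|^2$. On the unit sphere, the Riemannian gradient of $F$ is $\tilde\nabla F(w)=\rho(w)w-Aw$. We track the error $e(w)=\lambda-\rho(w)$, which for unit $w$ satisfies

$$\delta\,(1-(w^\top v)^2)\le e(w)\le\lambda\,(1-(w^\top v)^2).\tag{2}$$

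A coarse estimate of $\lambda$ is cheap to obtain.

**Lemma 1.** For $g\ge2$, in $O(1+\log d/\log g)$ rounds the master can compute $\Lambda$ such that $\lambda\le\Lambda\le g\lambda$ with probability at least $0.98$.

Appendix A lists the published results we use. The lemmas are proved in Appendix B and the theorems in Appendix C.

## 3. Algorithm

Algorithm 1 builds the preconditioner. The parameter $g$ controls its relative accuracy, and $\tau$ is the intended distance from the shift $z$ to $\lambda$.

> **Algorithm 1** Precondition$(g,\tau,\Lambda)$
>
> 1. Set $\sigma=\tau/g$, $\theta=\Lambda/g^3$, $m=\lceil C_1\Lambda b/\sigma^2\rceil$ and $r=\lceil400b/\theta\rceil$. Let $q\ge1$ be the least integer with $g^{2q}\ge202\,mr\theta/\sigma$.
> 2. Draw a shared $S\in\mathbb R^{m\times d}$ with i.i.d. $N(0,1/m)$ entries. Write $B=SAS^\top$.
> 3. The master draws a standard Gaussian $Y_0=\Omega\in\mathbb R^{m\times r}$.
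> 4. For $j=0,\dots,q$, broadcast $Y_j$, average the replies $SA_kS^\top Y_j$, and set $Y_{j+1}=BY_j/\theta$.
> 5. With $Y=Y_q$, form $\hat B=BY(Y^\top BY+\theta I)^{-1}(BY)^\top$ and its leading eigenpair $(\hat\lambda,\hat u)$.
> 6. Output $z=\hat\lambda+\tau$, the unit vector $w_0\propto AS^\top\hat u$, and the operator
> $$P=\frac Iz+\frac A{z^2}+\frac{AS^\top(zI-\hat B)^{-1}SA}{z^2}.\tag{3}$$

The matrix $P$ is never formed. Applying it to a vector takes two products with $A$, hence two rounds. Algorithm 2 uses $P$ in a Riemannian gradient iteration. The constant $C_2$ comes from Lemma 2 below.

> **Algorithm 2** Sketch-Preconditioned Riemannian Eigensolver
>
> 1. Set $g=(C_2\chi^2)^{-1/7}$ and compute $\Lambda$ by Lemma 1.
> 2. Run Precondition$(g,\delta/g,\Lambda)$ and set $w=w_0$.
> 3. Repeat $\lceil\log(1/\epsilon)/\log g\rceil$ times: replace $w$ by $w-P\tilde\nabla F(w)$ and normalize.
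> 4. Output $w$.

Every reply is linear in $A_k$, and the master needs only the average of the replies.

## 4. Convergence Analysis

The first lemma says that $P$ is a multiplicative approximation of a resolvent of $A$.

**Lemma 2.** Let $g\ge2^{12}$ and $0<\tau\le\lambda\le\Lambda\le g\lambda$. In Algorithm 1,
$$mr\le C_2g^5b^2/\tau^2,\qquad q=O(1+\log(b/\tau)/\log g).$$
With probability at least $0.96$, the output and $H=zI-A$ satisfy
$$\frac\tau2\le z-\lambda\le2\tau,\qquad e(w_0)\le\frac{4\tau}g,\qquad\Big(1-\frac{10}g\Big)H^{-1}\preceq P\preceq\Big(1+\frac{10}g\Big)H^{-1}.$$

The second is a simple case of the theory of preconditioned inverse iteration (Knyazev and Neymeyr, 2003). We include a short proof.

**Lemma 3.** Let $\beta\le1/20$, $0<z-\lambda\le\beta\delta$ and $H=zI-A$. Let $P$ be symmetric with $(1-\beta)H^{-1}\preceq P\preceq(1+\beta)H^{-1}$. If $w$ is a unit vector with $e(w)\le z-\lambda$, then $w'=w-P\tilde\nabla F(w)$ satisfies $\|w'\|\ge0.8$ and $e(w')\le40\beta^2e(w)$.

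Together they give the main upper bound.

**Theorem 1.** There is $c_0>0$ such that the following holds for $\chi\le c_0$, any $K$ and any partition of the data. With probability at least $0.9$, Algorithm 2 outputs an $\epsilon$-accurate vector in
$$O\!\left(\frac{\log(d/\epsilon)}{\log(1/\chi)}\right)$$
rounds. If also $\chi\le d^{-\gamma}$ for a fixed $\gamma>0$, then $O(\log(d/\epsilon))$ bits per transmitted number suffice, with a constant depending on $\gamma$.

### 4.1. Smaller Eigengaps

For larger $\chi$, we spread each sketch message over several rounds and accelerate the final iteration.

**Theorem 2.** For any $\chi$, any $K$ and any partition, an $\epsilon$-accurate vector can be computed with probability at least $0.9$ in
$$O\big((1+\chi)^{2/5}(\log^2d+\log(1/\epsilon))\big)$$
rounds with real-valued messages.

## 5. Lower Bounds

We now take $K=2$ and allow arbitrary protocols. In each round both machines simultaneously send $\ell\ge1$ bits. A message may depend in any way on the sender's data, all earlier messages and shared randomness. The output is any function of the messages and the randomness.

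The hard instances encode a product of rotations.

**Lemma 4.** Let $O_1,\dots,O_T$ be independent and uniform on $SO(h)$, where $h\ge C_3T\sqrt\ell$. Machine 1 holds those with odd index and machine 2 the rest. Fix a unit vector $u_0$ and let $u_t=O_tu_{t-1}$. If a unit vector $y$ is output after $R$ rounds, then $\mathbb E(y^\top u_t)^2\le1/100$ for every $t$ with $R<t\le T$.

**Theorem 3.** Let $\delta\le b/2$. Suppose an $R$-round protocol outputs an $\epsilon$-accurate vector with probability at least $2/3$ on every instance of (1) with $K=2$, $n=d$ and eigengap at least $\delta$. Then
$$R+1\ \ge\ c\,\min\left\{\Big(\frac{d^2}\ell\Big)^{1/4},\ \ \frac{\log(1/\epsilon)}{\log d}+\Big(\frac b{\delta\sqrt\ell}\Big)^{1/4}\right\}.$$

**Corollary 1.** Fix $\alpha>0$. Let $K=2$ and $\ell=\lceil Cd\log(d/\epsilon)\rceil$, with $C$ sufficiently large depending on $\alpha$.

1. If $\alpha<1/2$, $bd^{-\alpha}\le\delta\le b/2$ and $\log(1/\epsilon)\le d^{1/5}$, the optimal number of rounds is $\Theta(1+\log(1/\epsilon)/\log d)$.
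2. If $\alpha>1/2$ and $\delta\le bd^{-\alpha}$, even $\epsilon=1/2$ requires $d^{\min\{1,\alpha-1/2\}/4-o(1)}$ rounds.
3. For fixed $b/\delta\ge2$, the optimal number of rounds in the worst dimension $d$ is $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ as $\epsilon\to0$.

## 6. Related Work

Besides the methods in Section 1, Fan et al. (2019) average local eigenspaces and Chen et al. (2022) precondition with a local covariance matrix. Both rely on statistical similarity. Alimisis et al. (2021) quantize Riemannian gradient descent, which reduces the bits sent per round.

The closest protocols for arbitrary partitions are those of Kannan et al. (2014) and Boutsidis et al. (2016). They solve a small sketched problem and lift its solution, as we do to obtain $w_0$. For one component and relative Frobenius error $\eta$, Boutsidis et al. send $O(d+\eta^{-4})$ words per machine. With $O(d)$ words, this guarantees accuracy of order $d^{-1/4}b/\delta$ in our sense.

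Our tools come from randomized linear algebra. Iterative correction of a random projection of the features appears in Zhang et al. (2013) and Wang et al. (2017). Steps 4 and 5 of Algorithm 1 follow randomized subspace iteration (Halko et al., 2011) and Nyström preconditioning (Frangella et al., 2023). Dereziński et al. (2025) also nest sketches inside a preconditioner. What is new here is the combination that approximates the resolvent at distance about $\delta$ from the spectrum using about $(b/\delta)^2$ numbers, and the round complexity that follows.

Lower bounds for eigenvectors and linear systems are known for algorithms restricted to matrix-vector products (Simchowitz et al., 2018; Braverman et al., 2020; Dereziński et al., 2026). They do not constrain Algorithm 1, which packs many compressed products into one message. Arjevani and Shamir (2015) split a chain between two machines to prove round lower bounds under a span assumption. Our instance is a block version of such a chain. Lemma 4 adapts the round-by-round analysis of pointer chasing (Nisan and Wigderson, 1993) to rotations.

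## 7. Conclusion

With messages of $d$ numbers, bounded data admit constant-round PCA to inverse-polynomial accuracy when the eigengap is polynomially larger than $b/\sqrt d$. When it is polynomially smaller, two machines need polynomially many rounds in the worst case.

We have not determined the exact exponent below the threshold: the upper bound has $\chi^{2/5}$ and the lower bound has $\chi^{1/4}$. The lower bounds do not cover i.i.d. data, and the constants in the algorithm are not tuned for practice.

## Appendix A. Standard Results

**Fact 1** (Koltchinskii and Lounici, 2017). The sample covariance $\tilde A$ of $m$ independent $N(0,A)$ vectors satisfies
$$\mathbb E\|\tilde A-A\|\le C\big(\sqrt{\|A\|\operatorname{tr}A/m}+\operatorname{tr}A/m\big).$$

**Fact 2** (Davidson and Szarek, 2001). For $k\le r$, the least singular value of a standard Gaussian $k\times r$ matrix is at least $\sqrt r-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$.

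**Fact 3** (see Kuczyński and Woźniakowski, 1992). Let a $d\times d$ positive semidefinite matrix have relative gap $1-\lambda_2/\lambda_1\ge\gamma$. From a Gaussian start, the Lanczos method finds an $\epsilon$-accurate leading eigenvector with probability at least $0.98$ using $O(\gamma^{-1/2}\log(d/(\gamma\epsilon)))$ products.

**Fact 4** (see Meckes, 2019, Chapter 5). Let $h\ge3$, and let $\Phi:SO(h)\to\mathbb R$ be $L$-Lipschitz in the Frobenius norm with Haar mean $\bar\Phi$. Under Haar measure, $\Pr(\Phi\ge\bar\Phi+t)\le e^{-cht^2/L^2}$.

Integrating this tail gives $\mathbb E\exp(c'h(\Phi-\bar\Phi)_+^2/L^2)\le2$. By the Donsker–Varadhan inequality, every distribution $\nu$ on $SO(h)$ therefore satisfies

$$\mathbb E_\nu(\Phi-\bar\Phi)_+^2\le\frac{CL^2}h\big(\mathrm{KL}(\nu\,\|\,\mathrm{Haar})+1\big).\tag{4}$$

## Appendix B. Proofs of Lemmas

### B.1. Proof of Lemma 1

Draw $\omega\sim N(0,I_d)$. With probability at least $0.98$ we have $|v^\top\omega|\ge1/100$ and $\|\omega\|\le10\sqrt d$. On this event,
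$$\lambda^p/100\le\|A^p\omega\|\le10\sqrt d\,\lambda^p.$$
Take $p=\lceil\log(4000\sqrt d)/\log g\rceil$ and $\Lambda=(200\|A^p\omega\|)^{1/p}$. Then $\lambda\le\Lambda\le g\lambda$, even if $\|A^p\omega\|$ is known only up to a factor of 2. ∎

### B.2. Proof of Lemma 2

Both $\Lambda b/\sigma^2$ and $b/\theta$ are at least 1, so $mr=O(g^3b^2/\sigma^2)=O(g^5b^2/\tau^2)$. Since $\theta/\sigma\le b/\tau$, the bound on $q$ follows. We will use $\sigma\le\lambda/g$ and $g\theta\le\lambda/g$.

**The good event.** The matrix $\tilde A=A^{1/2}S^\top SA^{1/2}$ is a sample covariance as in Fact 1, and it has the same nonzero eigenvalues as $B$. For large $C_1$, Markov's inequality shows that each of the following holds with probability at least $0.99$:
$$\|\tilde A-A\|\le\sigma,\qquad\operatorname{tr}B\le100b,\qquad\|\Omega\|^2\le100mr.$$

Let the columns of $U$ be the orthonormal eigenvectors of $B$ with eigenvalue above $\theta$. By the trace bound there are at most $r/4$ of them. Since $r\ge400$, Fact 2 shows that $\Omega_1=U^\top\Omega$ has full row rank and $\|\Omega_1^+\|\le1$, except with probability $0.01$. We work on the intersection of these four events.

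**The error of $\hat B$.** Put $Z=(B/\theta)^{q+1/2}\Omega$. Then
$$E:=B-\hat B=B^{1/2}(I+ZZ^\top)^{-1}B^{1/2}.$$
Hence $0\preceq E\preceq B$ and
$$x^\top Ex=\min_a\ \|B^{1/2}x-Za\|^2+\|a\|^2 .$$

Let $\Pi$ project onto the eigenvectors of $B$ with eigenvalue at most $g\theta$. Suppose first that $\Pi x=0$, and take
$$a=\sqrt\theta\,\Omega_1^+U^\top(B/\theta)^{-q}x,\qquad\text{so that}\qquad\|a\|\le\sqrt\theta\,g^{-q}\|x\|.$$
The component of $Za$ in the range of $U$ is exactly $B^{1/2}x$. The remaining component has norm at most $\|\Omega\|\|a\|$. By the choice of $q$,
$$x^\top Ex\le101\,mr\theta g^{-2q}\|x\|^2\le\tfrac\sigma2\|x\|^2 .$$

For general $x$, split $x=(I-\Pi)x+\Pi x$ and use $0\preceq E\preceq B$. This gives

$$0\preceq B-\hat B\preceq\sigma I+\frac{2\lambda}g\Pi.\tag{5}$$

**The shift.** We have $|\lambda_1(B)-\lambda|\le\sigma$, so $\Pi$ annihilates the leading eigenvector of $B$. By (5), $\lambda_1(B)-\sigma\le\hat\lambda\le\lambda_1(B)$. Therefore
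$$\tau-2\sigma\le z-\lambda\le\tau+\sigma,\qquad z-\lambda_1(B)\ge\tau/2 .$$

**The starting vector.** Let $y=A^{1/2}S^\top\hat u$. Then
$$\|y\|^2=\hat u^\top B\hat u\ge\hat\lambda,\qquad y^\top\tilde Ay=\hat u^\top B^2\hat u\ge\|y\|^4 .$$
Thus $\rho(y)\ge\hat\lambda-\sigma\ge\lambda-3\sigma$. By the Cauchy–Schwarz inequality, $\rho(A^{1/2}y)\ge\rho(y)$. Since $w_0\propto A^{1/2}y$, we get $e(w_0)\le3\sigma$.

**The preconditioner.** The matrix $zI-B$ is at least $\tau/2$ everywhere, and at least $\lambda/2$ on the range of $\Pi$. So (5) gives
$$zI-B\preceq zI-\hat B\preceq(1+6/g)(zI-B).$$
Similarly, $H\succeq(\tau/2)I$ and $\|\tilde A-A\|\le\sigma$ give
$$(1-2/g)H\preceq zI-\tilde A\preceq(1+2/g)H.$$

For any matrix $X$ with $\|X\|^2<z$,

$$z(zI-X^\top X)^{-1}=I+X^\top(zI-XX^\top)^{-1}X.\tag{6}$$

Define
$$N=z^{-1}\big(I+A^{1/2}S^\top(zI-\hat B)^{-1}SA^{1/2}\big).$$
By (6) with $X=SA^{1/2}$, the matrix $N$ lies between $(1+6/g)^{-1}(zI-\tilde A)^{-1}$ and $(zI-\tilde A)^{-1}$. Consequently
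$$(1-8/g)H^{-1}\preceq N\preceq(1+8/g)H^{-1}.$$

By (3), $P=z^{-1}(I+A^{1/2}NA^{1/2})$. By (6) with $X=A^{1/2}$, $H^{-1}=z^{-1}(I+A^{1/2}H^{-1}A^{1/2})$. So $P$ satisfies the same two bounds as $N$. ∎

### B.3. Proof of Lemma 3

Write $\mu_1=z-\lambda$, $e=e(w)$ and $\|x\|_H^2=x^\top Hx$. Let $\mu=w^\top Hw=\mu_1+e\le2\mu_1$. On $v^\perp$, the eigenvalues of $H$ are at least $\delta\ge\mu_1/\beta$.

Choose the sign of $v$ so that $w=av+x$ with $a\ge0$ and $x\perp v$. Then $e=x^\top(H-\mu_1I)x$. It follows that $\|x\|_H^2\le2e$ and $\|x\|^2\le2\beta$, so $a\ge0.94$.

Let $y=\mu H^{-1}w$. Splitting along $v$ and $v^\perp$ gives
$$\|w-y\|_H^2\le a^2e^2/\mu_1+\|x\|_H^2\le3e.$$
Since $\tilde\nabla F(w)=H(w-y)$, we have $w'=y+\xi$ with $\xi=(I-PH)(w-y)$. The assumption on $P$ gives $\|\xi\|_H\le\beta\sqrt{3e}$.

The component $x'$ of $w'$ orthogonal to $v$ therefore satisfies
$$\|x'\|_H\le2\beta\sqrt{2e}+\beta\sqrt{3e}\le5\beta\sqrt e.$$
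Also $v^\top w'\ge a-\|\xi\|_H/\sqrt{\mu_1}\ge0.8$. Hence $e(w')\le\|x'\|_H^2/\|w'\|^2\le40\beta^2e$. ∎

### B.4. Proof of Lemma 4

Fix the shared randomness, so that the protocol is deterministic. Let $\mathcal M$ be its transcript. Let $\mathcal F_t$ be generated by $O_1,\dots,O_t$ and the messages of the first $t$ rounds, where rounds after the $R$-th are empty.

The two inputs are independent given $\mathcal F_t$. Indeed, fixing a transcript constrains each input separately, and each $O_j$ belongs to one input. Below, $\|\cdot\|_{L^2}$ denotes the root mean square.

**A truncated trajectory.** We remove, at each step, the directions in which the next vector is concentrated. Put $\tilde u_0=u_0$. For $t\ge1$, let $y_t=O_t\tilde u_{t-1}$, and let $\Pi_t$ project onto the eigenvectors of $\mathbb E[y_ty_t^\top\mid\mathcal F_{t-1}]$ with eigenvalue above $4/h$. Define
$$\tilde u_t=(I-\Pi_t)y_t,\qquad\Delta_t=\|\Pi_ty_t\|_{L^2}.$$
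Then $\tilde u_t$ is $\mathcal F_t$-measurable, $\|\tilde u_t\|\le1$, and

$$\mathbb E[\tilde u_t\tilde u_t^\top\mid\mathcal F_{t-1}]\preceq\frac4hI,\qquad\frac4h\,\mathbb E\operatorname{rank}\Pi_t\le\Delta_t^2,\qquad\|u_t-\tilde u_t\|_{L^2}\le\sum_{j\le t}\Delta_j.\tag{7}$$

The last inequality follows from $u_t-\tilde u_t=O_t(u_{t-1}-\tilde u_{t-1})+\Pi_ty_t$.

**The loss in one step.** Since $y_1$ is uniform on the sphere, $\Delta_1=0$. Fix $t\ge2$. Let $\mathcal G$ be generated by $\mathcal F_{t-2}$ and the message that the owner of $O_t$ sends in round $t-1$.

Passing from $\mathcal G$ to $\mathcal F_{t-1}$ reveals $O_{t-1}$ and the other machine's message. These two objects, and $\tilde u_{t-1}$, are functions of $\mathcal F_{t-2}$ and the other machine's input. Conditional independence of the inputs has two consequences:

- $O_t$ is independent of $(\Pi_t,\tilde u_{t-1})$ given $\mathcal G$;
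- $\mathbb E[\tilde u_{t-1}\tilde u_{t-1}^\top\mid\mathcal G]=\mathbb E[\tilde u_{t-1}\tilde u_{t-1}^\top\mid\mathcal F_{t-2}]\preceq(4/h)I$.

For a deterministic matrix $O$, define
$$\Phi(O)=\big(\mathbb E[\,\|\Pi_tO\tilde u_{t-1}\|^2\mid\mathcal G\,]\big)^{1/2}.$$
The first consequence gives $\Delta_t=\|\Phi(O_t)\|_{L^2}$. The second shows that the seminorm $\Phi$ is at most $(2/\sqrt h)\|\cdot\|_F$, so it is $(2/\sqrt h)$-Lipschitz.

The Haar mean of $\Phi$ satisfies $\bar\Phi^2\le\mathbb E[\operatorname{rank}\Pi_t\mid\mathcal G]/h$. By (7), $\|\bar\Phi\|_{L^2}\le\Delta_t/2$. Applying (4) to the law of $O_t$ given $\mathcal G$ and averaging, we obtain
$$\Delta_t\le\frac{\Delta_t}2+\frac Ch\sqrt{I(O_t;\mathcal G)+1}.$$

**Summation.** The rotations are independent, so $I(O_t;\mathcal G)\le I(O_t;\mathcal M\mid O_1,\dots,O_{t-1})$. By the chain rule these terms sum to at most the entropy of $\mathcal M$, which is at most $2R\ell$. Since $R<T$, the Cauchy–Schwarz inequality gives
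$$\sum_{t\le T}\Delta_t\le C'T\sqrt\ell/h.$$

For $t>R$, the output $y$ is $\mathcal F_{t-1}$-measurable. Therefore (7) yields
$$\|y^\top u_t\|_{L^2}\le\frac2{\sqrt h}+\frac{C'T\sqrt\ell}h\le\frac1{10}$$
when $C_3$ is large. ∎

## Appendix C. Proofs of Theorems

### C.1. Proof of Theorem 1

For small $c_0$ we have $g\ge2^{12}$ and $\log g=\Theta(\log(1/\chi))$. Also $\log g=O(\log d)$, because $\chi\ge d^{-1/2}$. With $\tau=\delta/g$, Lemma 2 gives
$$mr\le C_2g^7\chi^2d=d.$$
Each exchange in Algorithm 1 thus fits in one round, and Steps 1 and 2 of Algorithm 2 take $O(\log d/\log g)$ rounds.

On the events of Lemmas 1 and 2, the hypotheses of Lemma 3 hold with $\beta=10/g$. Each iteration takes three rounds and multiplies $e(w)$ by at most $4000/g^2\le1/g$. Since $e(w_0)\le\delta/2$, the final error is at most $\delta\epsilon/2$. By (2), the output is $\epsilon$-accurate.

**Finite precision.** Assume $\chi\le d^{-\gamma}$ and rescale so that $b=1$. Then $p,q=O(1)$, and $\lambda,\tau,\sigma,\theta\ge d^{-O(1)}$. Except with probability $0.01$, we have $\|S\|_F^2\le100d$, so every transmitted number has size at most $d^{O(1)}$.

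Round each transmitted number to a multiple of $\eta=\epsilon d^{-C}$, and symmetrize the computed $Y^\top BY$. The only matrices inverted are bounded below by $\theta I$ and $\tau I$ in exact arithmetic. For large $C$, rounding therefore changes $\|A^p\omega\|$ by at most $\eta d^{O(1)}$, and for the resulting $\Lambda$ it changes $\hat B$, $z$ and $P$ by at most $\eta d^{O(1)}$. The vector $\hat u$ enters the analysis only through the inequality $\hat u^\top B\hat u\ge\hat\lambda$, which persists up to the same error.

The proof of Lemma 1 tolerates a factor of 2. The proof of Lemma 2 leaves slack at least $d^{-O(1)}$ in each stated conclusion. So both lemmas remain valid.

Finally, since $\|w'\|\ge0.8$, rounding adds at most $\eta d^{O(1)}$ to $e(w)$ in each iteration. These additions are damped geometrically, and for large $C$ they total less than $\min\{\tau/4,\delta\epsilon/2\}$. Lemma 3 therefore applies at every step, and the output is $\epsilon$-accurate. ∎

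### C.2. Proof of Theorem 2

Let $s=(1+\chi)^{2/5}$. If $s\ge d$, the machines send their whole matrices in $d$ rounds. Otherwise $b/\delta\le d^3$.

Put $g=2^{12}$ and $\tau=s^2\delta$, and compute $\Lambda$. If $\Lambda<g\tau$, then $A$ has relative gap at least $1/(gs^2)$, and Fact 3 finishes in $O(s\log(d/\epsilon))$ rounds.

Otherwise $\tau\le\lambda$, and we run Algorithm 1. Here $mr=O(\chi^2d/s^4)=O(sd)$, so it takes $O(s\log d)$ rounds.

**Warm start.** Let
$$P_j=\sum_{i<j}(I-PH)^iP=H^{-1}-(I-PH)^jH^{-1}.$$
This matrix is symmetric positive definite and satisfies $\|P_j-H^{-1}\|\le2^{-j}\|H^{-1}\|$. One product with it takes $O(j)$ rounds.

The relative gap of $H^{-1}$ is at least $\delta/(2\tau+\delta)\ge1/(3s^2)$. By the inequalities of Weyl and Davis–Kahan, for some $j=O(\log d)$ the matrix $P_j$ has relative gap at least $1/(6s^2)$, and its leading eigenvector is within angle $d^{-10}$ of $v$. Applying Fact 3 to $P_j$ and using (2), we obtain a unit vector $w$ with $e(w)\le\delta/200$ in $O(s\log^2d)$ rounds.

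**Refinement.** Set $z'=\rho(w)+\delta/100$ and $H'=z'I-A$. Then
$$\delta/200\le z'-\lambda\le\delta/100,\qquad H'\preceq H\preceq400s^2H'.$$
So the spectrum of $PH'$ lies in $[1/(800s^2),\,2]$.

Chebyshev approximation gives a polynomial $f$ of degree $O(s)$ with $|1-xf(x)|\le1/20$ on this interval. The symmetric matrix $P'=f(PH')P$ satisfies the hypothesis of Lemma 3 with shift $z'$ and $\beta=1/20$. Each step with $P'$ takes $O(s)$ rounds and divides $e(w)$ by at least 10. A further $O(s\log(1/\epsilon))$ rounds therefore suffice. The total failure probability is at most $0.08$. ∎

### C.3. Proof of Theorem 3

Suppose the bound fails for a sufficiently small $c$. Put
$$T=100(R+1),\qquad h=\lceil C_3T\sqrt\ell\rceil,\qquad D=(T+1)h.$$
Since $R+1<c(d^2/\ell)^{1/4}$, we have $D=O(T^2\sqrt\ell)$ and $D\le d$. We work in $\mathbb R^D$, divided into blocks $0,\dots,T$ of size $h$, and pad with zeros.

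**The instance.** Take $O_t$ and $u_t$ from Lemma 4. For $k=1,2$, let $J_k$ have block $O_t$ in position $(t,t-1)$ and block $O_t^\top$ in position $(t-1,t)$, for each $O_t$ held by machine $k$. These links are disjoint, so $\|J_k\|\le1$.

Let $\bar u$ be $u_0$ placed in block 0. For a parameter $L\ge1$, define
$$A_k=\frac b{2D+L}\big(2I+2J_k+L\bar u\bar u^\top\big).$$
Each $A_k$ is positive semidefinite with trace $b$. It is the covariance matrix of $d$ points of squared norm $b$: write $A_k=XX^\top/d$ with $X$ square, and multiply $X$ on the right by an orthogonal matrix that makes the diagonal of $X^\top X$ constant. Machine $k$ can construct these points alone.

**Its spectrum.** Let $G$ be the adjacency matrix of the path on $\{0,\dots,T\}$, and let $G_L$ be $G$ with $L$ added to entry $(0,0)$. Conjugate $J_1+J_2+L\bar u\bar u^\top$ by the block-diagonal matrix whose $t$-th block is $O_t\cdots O_1$. The result is orthogonally equivalent to the direct sum of $G_L$ and $h-1$ copies of $G$. Hence
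$$v=(a_0u_0,\dots,a_Tu_T),$$
where $a$ is the positive unit leading eigenvector of $G_L$.

Let $\hat w_t$ be block $t$ of the output $w$, normalized to unit length and chosen arbitrarily if that block is zero. By the Cauchy–Schwarz inequality,

$$(w^\top v)^2\le\sum_{t=0}^Ta_t^2\,(\hat w_t^\top u_t)^2.\tag{8}$$

By our supposition, one of the two summands in the theorem exceeds $(R+1)/(2c)=T/(200c)$.

**Case 1: $\log(1/\epsilon)/\log d>T/(200c)$.** Take $L=4D$. The largest eigenvalue of $G_L$ lies in $[L,L+2]$. By interlacing, all other eigenvalues of the direct sum are at most 2. The eigengap of $A$ is therefore at least $b(4D-2)/(6D)\ge b/2\ge\delta$.

The eigenvector equation gives $(L+2)a_t\ge a_{t-1}$, and some $a_t^2$ is at least $1/(T+1)$. Thus
$$a_T^2\ge\frac{(4d+2)^{-2T}}{T+1}\ge2d^{-10T}\ge2\epsilon.$$
By (8), an $\epsilon$-accurate output must have $(\hat w_T^\top u_T)^2\ge1/2$. By Lemma 4 and Markov's inequality, this has probability at most $1/50$.

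**Case 2: $(b/(\delta\sqrt\ell))^{1/4}>T/(200c)$.** Take $L=1$ and $\varphi=\pi/(2T+3)$. The eigenvalues of $G_1$ are $2\cos((2j-1)\varphi)$ for $j=1,\dots,T+1$. The largest eigenvalue of $G$ is $2\cos(\pi/(T+2))$. So the eigengap of $A$ is
$$\frac{2b}{2D+1}\Big(\cos\varphi-\cos\frac\pi{T+2}\Big)\ge\frac{c'b}{T^4\sqrt\ell}\ge\delta.$$

Here $a_t\propto\cos((t+\frac12)\varphi)$. The squares of these cosines sum to $(2T+3)/4$, so $a_t^2\le2/T$. By (8) and Lemma 4,
$$\mathbb E(w^\top v)^2\le\frac{2(R+1)}T+\frac1{100}=0.03.$$
Since $\epsilon\le1/2$, the success probability is at most $0.06$.

In both cases every instance in the support is admissible, and the average success probability is below $2/3$. This is a contradiction. ∎

### C.4. Proof of Corollary 1

**Part 1.** The upper bound is Theorem 1 with $\gamma=1/2-\alpha$. If $\chi>c_0$, then $d$ is bounded, and the machines send their rounded matrices in $d=O(1)$ rounds.

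For the lower bound, $\ell=O(d^{6/5})$ gives $(d^2/\ell)^{1/4}=\Omega(d^{1/5})=\Omega(\log(1/\epsilon))$. Theorem 3 then applies. At least one round is always needed, because the master holds no data.

**Part 2.** Substitute $\ell=O(d\log d)$ in Theorem 3.

**Part 3.** If $d\le\sqrt{\log(1/\epsilon)}$, send the rounded matrices in $d$ rounds. Otherwise $\chi\le\min\{c_0,d^{-1/4}\}$ for small $\epsilon$, and Theorem 1 gives the upper bound. For the lower bound, apply Theorem 3 with $d=\lceil\log^5(1/\epsilon)\rceil$. ∎
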